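# A Greedy Sampling Approach to Markov Decision Processes with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study finite discounted Markov decision processes (MDPs) with rewards in $[0,1]$ that can be simulated at any state–action pair. We introduce OGA, an algorithm that first samples all pairs equally and then spends a comparable budget along the greedy policy of its current empirical model. Suppose that there are $N$ pairs and that the effective horizon is $H=1/(1-\gamma)\ge2$. For a given initial state, any $\epsilon\le H$, and any $\delta\le1/2$, OGA finds an $\epsilon$-optimal randomized policy with probability $1-\delta$ from $O(NH^3\epsilon^{-2}\log(1/\delta))$ simulations. The bound contains no logarithm of $N$, $H$, or $1/\epsilon$, and no lower-order term. For $m$ initial states, the last factor becomes $\log(m/\delta)$. We prove a matching lower bound when there are at least two states and two actions, $\epsilon\le H/320$, $\delta\le1/4$, and $|S|\le m|A|^H$. Under the same conditions, every allocation of simulations that is fixed in advance requires the factor $\log(N/\delta)$. In this range, both the sample complexity and the gain from adaptive sampling are therefore determined up to universal constants.

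**Keywords:** Markov decision process (MDP); greedy sampling; multiarmed bandits; generative model; sample complexity

## 1. Introduction

Let $S$ and $A$ be the finite state and action spaces of an MDP, and put $N=|S||A|$. The dynamics are unknown, but a simulator is available. One call at any pair $(s,a)$ returns an independent sample of the immediate reward $\rho\in[0,1]$ and the next state $s'$. Let $\gamma\in[1/2,1)$ be the discount factor and $H=1/(1-\gamma)$ the effective horizon. A policy is stationary and may be randomized. Its value and the optimal value are

$$V^\pi(s)=E^\pi\Big[\sum_{t\ge0}\gamma^t\rho_t\,\Big|\,s_0=s\Big],\qquad V^*(s)=\max_\pi V^\pi(s).$$

We are given a set $S_0$ of $m$ initial states. For each $s\in S_0$, we seek an estimate $\hat V(s)$ and a policy $\pi_s$ such that, with probability at least $1-\delta$,

$$|\hat V(s)-V^*(s)|\le\epsilon\quad\text{and}\quad V^{\pi_s}(s)\ge V^*(s)-\epsilon\qquad\text{for all }s\in S_0.\tag{1}$$

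The main cases are a fixed initial state ($m=1$) and all initial states ($m=|S|$).

The adaptive sampling algorithms of Chang et al. [1,2] and the recursive $\epsilon$-greedy algorithm of Muqattash and Hu [3] share the premise that promising actions should receive more simulations than others. Like sparse sampling [4], they are designed for large state spaces and few actions, and their cost is exponential in the horizon. Muqattash and Hu ask for a counterpart suited to many actions and few states. Their premise also raises a basic question: how much can adaptive allocation save?

For tabular MDPs, the answer is known up to logarithmic factors. Azar et al. [5] identified the rate $NH^3\epsilon^{-2}\log(N/\delta)$ for estimating the values of all state–action pairs. Policy guarantees of the same order, up to logarithms, were obtained over increasingly wide ranges of $\epsilon$ in [6–8]. Zurek and Chen [9] recently sharpened the theory for the case in which all pairs are sampled equally. To our knowledge, every earlier bound for (1) with the optimal power $H^3$ contains a factor of at least $\log(N/\delta)$.

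For multiarmed bandits, the logarithm of the number of arms can be removed. Median elimination [10] does so, and it is optimal [11]. The application to MDPs in [10] improves the dependence on $|A|$ but has a larger power of $H$. Li et al. [12] showed that uniform exploration followed by greedy sampling also needs only a linear budget in the number of arms. In online episodic learning, Zamir et al. [13] recently closed the logarithmic gap in the regret.

We propose the occupancy-greedy algorithm (OGA) and show that the sample complexity of (1) is

$$\Theta\big(NH^3\epsilon^{-2}L\big),$$

with the following values of $L$.

| Initial states | Adaptive allocation | Allocation fixed in advance |
|---|---|---|
| One | $\log(1/\delta)$ | $\log(N/\delta)$ |
| $m$ | $\log(m/\delta)$ | $\log(N/\delta)$ |
| All | $\log(\lvert S\rvert/\delta)$ | $\log(N/\delta)$ |

The upper bounds hold for all $\epsilon\le H$ and $\delta\le1/2$. The lower bounds require $|S|,|A|\ge2$, $\epsilon\le H/320$, $\delta\le1/4$, and $|S|\le m|A|^H$. The last condition holds automatically when $m=|S|$. Our main contribution is the set of adaptive upper bounds. The last column is included for comparison, and we claim no priority for it.

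Several earlier ideas enter the analysis. The pessimistic value in Section 3 extends the running-minimum argument of [12] to MDPs. The leave-one-out construction comes from [7,8], although we use monotonicity in place of their discretization. Fresh batches of doubling size and a union bound over sampling patterns appear in [14]. Extracting a policy from averaged occupancy measures is standard in primal–dual methods [15].

Section 2 describes OGA, and Section 3 proves the upper bounds. Section 4 proves the lower bounds. Section 5 discusses limitations and open problems.

## 2. The Algorithm

We index the state–action pairs by $i$ and write $s_i$ for the state of pair $i$. A *model* assigns to each pair a law for the outcome $\omega=(\rho,s')$. The true laws are denoted by $P_i$. We write $P_ig$ and $\operatorname{Var}_i(g)$ for the mean and variance of $g(\omega)$ under $P_i$.

We work with the normalized values $v^\pi=V^\pi/H$ and $v^*=V^*/H$, which lie in $[0,1]$. For a function $v$ on $S$, define

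$$y_v(\omega)=(1-\gamma)\rho+\gamma v(s').$$

The Bellman equation then reads $v^*(s)=\max_aP_{(s,a)}y_{v^*}$. For a distribution $\nu$ on $S$, put $\nu v=\sum_s\nu(s)v(s)$. The *occupancy measure* of a policy, in a given model and started from $\nu$, is the probability vector

$$x(i)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr[\text{pair }i\text{ is used at time }t].$$

Fix an integer $n\ge1$. For each pair $i$ and each level $j=0,1,2,\dots$, the *block* $(i,j)$ consists of $2^jn$ independent outcomes of pair $i$. Its empirical law is $P_{i,j}$. Different blocks are independent. An *empirical model* selects one block for each pair. In the analysis, we regard all blocks as generated in advance, and the algorithm pays only for those that it draws.

**Algorithm 1: Occupancy-greedy algorithm (OGA)**

**Input:** An initial distribution $\nu$, a block size $n$, and a number of rounds $1\le K\le N$.

**Initialization:** For every pair $i$, set $j_i=0$ and draw block $(i,0)$. Set all usage counters $c_{i,j}$ to zero.

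**Loop** (for $t=1,\dots,K$):

1. Solve the empirical model $(P_{i,j_i})_i$. Let $v_t$ be its normalized optimal value function. Let $x_t$ be the occupancy measure of an optimal policy in this model, started from $\nu$.
2. For every $i$, add $x_t(i)$ to $c_{i,j_i}$.
3. For every $i$ with $c_{i,j_i}\ge2^{j_i}$, increase $j_i$ by one and draw the new block $(i,j_i)$.

**Output:** The function $U=K^{-1}\sum_tv_t$ and the policy $\bar\pi(a|s)\propto\sum_tx_t(s,a)$. The policy is arbitrary at states where all these sums vanish.

Once the greedy policies have relied sufficiently on a block, OGA replaces it by a fresh block of twice the size. A replacement costs $2^{j+1}n$ calls and follows a usage of at least $2^j$. The total usage is $K$. Hence, OGA makes

$$Nn\text{ uniform calls and at most }2Kn\text{ greedy calls}.\tag{2}$$

With $K=N$, it is an explore-first version of the $\epsilon$-greedy rule, in which at least one third of the calls are exploratory.

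## 3. Theoretical Analysis

The analysis has two parts. We first show that no empirical model substantially underestimates the optimal value at a given state. We then show that the average of the empirical optimal values is nearly attained by $\bar\pi$ in the true model. Throughout, $0<\eta\le1$ and $0<\delta<1$.

We begin with three elementary relations, which are proved in Appendix A.

**Lemma 1.** *In any model $(P_i)$, let $x$ be the occupancy measure of a policy $\pi$ started from $\nu$, and let $v^\pi$ be its normalized value in that model. For all $u:S\to[0,\infty)$ and $v:S\to[0,1]$,*

$$\gamma\sum_ix(i)P_i[u(s')]\le\sum_ix(i)u(s_i),\tag{3}$$

$$\nu v^\pi-\nu v=H\sum_ix(i)\big(P_iy_v-v(s_i)\big),\tag{4}$$

$$H\sum_ix(i)\operatorname{Var}_i(y_v)\le1+2H\sum_ix(i)\big(P_iy_v-v(s_i)\big)_+.\tag{5}$$

We also use the following form of Talagrand's inequality ([16], Theorem 1.1).

**Theorem 1** (Klein and Rio). *Let $\omega_1,\dots,\omega_k$ be independent. Let $\mathcal F$ be a countable family of tuples $(f_1,\dots,f_k)$ of measurable functions with values in $[-1,1]$ and $Ef_l(\omega_l)=0$. Put*

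$$Y=\sup_{\mathcal F}\sum_lf_l(\omega_l),\qquad\sigma^2=\sup_{\mathcal F}\sum_lEf_l(\omega_l)^2.$$

*Then, for $t>0$,*

$$\Pr[Y\ge EY+t]\le\exp\Big(-\frac{t^2}{2\sigma^2+4EY+3t}\Big).$$

Let $\mathcal J$ be either $\{0\}$ or the set of all levels. Define $Q$ and $W$ by

$$Q_i=\inf_{j\in\mathcal J}P_{i,j}y_W,\qquad W(s)=\max_aQ_{(s,a)}.\tag{6}$$

These equations describe the fixed point of a monotone $\gamma$-contraction. They have a unique solution, with values in $[0,1]$.

When $\mathcal J=\{0\}$, the function $W$ is the optimal value of the initial empirical model. When $\mathcal J$ contains all levels, monotonicity shows that $W$ is at most the optimal value of *every* empirical model. In that case, every run of OGA satisfies

$$U\ge W.\tag{7}$$

This pessimistic value does not depend on the choices made by the algorithm. The next lemma bounds its residuals $e_i=P_iy_W-Q_i$.

**Lemma 2.** *For either choice of $\mathcal J$, there are random variables $Z_i\ge0$ such that $\Pr[Z_i>z]\le3e^{-z}$ for all $z\ge0$ and*

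$$|e_i|\le4\sqrt{\frac{\operatorname{Var}_i(y_W)Z_i}{n}}+\frac{16Z_i}{n}.\tag{8}$$

**Proof.** Fix $i$ and condition on the blocks of all other pairs. For $u\in[0,1]$, let $W^u$ solve (6) with the equation for $Q_i$ replaced by $Q_i=u$. The family $(W^u)$ is now deterministic, and uniqueness gives $W=W^{Q_i}$. Monotonicity and contraction give $0\le W^{u'}-W^u\le u'-u$ for $u\le u'$.

Define $g^u=u-y_{W^u}$. Then

$$(1-\gamma)(u'-u)\le g^{u'}-g^u\le u'-u\qquad(u\le u').\tag{9}$$

Since $g^0\le0\le g^1$, there is a unique $u^\circ$ with $P_ig^{u^\circ}=0$. Put $\tau^2=\operatorname{Var}_i(g^{u^\circ})$. The function $g^u-g^{u^\circ}$ has constant sign and absolute value at most one. Its second moment is therefore at most $|P_ig^u|$, and

$$\Big|\sqrt{\operatorname{Var}_i(g^u)}-\tau\Big|\le\sqrt{|P_ig^u|}.\tag{10}$$

At the random point $u=Q_i$, we have

$$P_ig^{Q_i}=-e_i,\qquad\sup_{j\in\mathcal J}P_{i,j}g^{Q_i}=0.$$

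Fix $z\ge1$ and let $t=2\tau\sqrt{z/n}+5z/n$. Let $u_+$ and $u_-$ be the solutions of $P_ig^{u_\pm}=\pm t$, when they exist. These points are deterministic. There are two ways in which $|e_i|$ can exceed $t$.

- If $P_ig^{Q_i}>t$, then $u_+$ exists and $u_+<Q_i$. By (9), $P_{i,0}g^{u_+}<0$, so this empirical mean is more than $t$ below its expectation.
- If $P_ig^{Q_i}<-t$, then $u_-$ exists and $u_->Q_i$. By (9), $P_{i,j}g^{u_-}>0$ for some $j\in\mathcal J$, so this empirical mean is more than $t$ above its expectation.

Each $g^{u_\pm}$ takes values in an interval of length one. By (10), its variance is at most $2\tau^2+2t$. Bernstein's inequality bounds the probability of each such deviation at level $j$ by

$$\exp\Big(-\frac{2^jnt^2}{4\tau^2+5t}\Big)\le e^{-2^jz}.$$

Consequently, $\Pr[|e_i|>t]\le e^{-z}+\sum_{j\ge0}e^{-2^jz}\le3e^{-z}$.

Let $Z_i$ be the least $z\ge0$ for which $|e_i|\le2\tau\sqrt{z/n}+5z/n$. It has the stated tail bound, which is trivial for $z<1$. By (10), $\tau\le\sqrt{\operatorname{Var}_i(y_W)}+\sqrt{|e_i|}$. Substituting this and using $2\sqrt{|e_i|Z_i/n}\le|e_i|/2+2Z_i/n$ gives (8). □

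**Corollary 1.**

*(a) Suppose that $\mathcal J$ contains all levels and $n\ge512H\eta^{-2}\log(4/\delta)$. For each fixed state $s$, we have $W(s)\ge v^*(s)-\eta$ with probability at least $1-\delta$.*

*(b) Suppose that $\mathcal J=\{0\}$ and $n\ge256H\eta^{-2}\log(3N/\delta)$. Let $\hat\pi$ be greedy with respect to $Q$. With probability at least $1-\delta$, both $|W-v^*|\le\eta$ and $v^{\hat\pi}\ge v^*-2\eta$ hold at every state.*

**Proof.** Let $x$ be the occupancy measure of any policy $\pi$ in the true model, started from $s$. Put

$$D=H\sum_ix(i)|e_i|,\qquad\beta=\frac{16H}{n}\sum_ix(i)Z_i.$$

We have $P_iy_W-W(s_i)\le e_i$, with equality for greedy actions. Thus (4) gives $v^\pi(s)-W(s)\le D$. If $\pi$ is greedy, it gives $|v^\pi(s)-W(s)|\le D$.

By (8), the Cauchy–Schwarz inequality, and (5),

$$D\le\sqrt{(1+2D)\beta}+\beta\le\sqrt\beta+D/2+2\beta.$$

Hence $D\le2\sqrt\beta+4\beta$, which is at most $\eta$ whenever $\beta\le\eta^2/16$.

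For (a), take $\pi$ optimal, so that $x$ is deterministic. The tail bound gives $Ee^{Z_i/2}\le4$. By convexity,

$$E\exp\Big(\frac12\sum_ix(i)Z_i\Big)\le4.$$

With probability at least $1-\delta$, we therefore have $\sum_ix(i)Z_i\le2\log(4/\delta)$, and so $\beta\le\eta^2/16$.

For (b), all $Z_i$ are at most $\log(3N/\delta)$ with probability at least $1-\delta$. On this event, $\beta\le\eta^2/16$ for every policy and every state. Applying this to an optimal policy and to $\hat\pi$ proves the claim. □

We turn to overestimation. Call a family of weights $w=(w_{i,j})$ *admissible* if

$$0\le w_{i,j}\le\frac{2^{j+1}}K,\qquad\sum_{i,j}w_{i,j}=1,\qquad w_{i,j}=0\ \text{ when }2^j>2K.$$

The final counters of OGA give admissible weights $w_{i,j}=c_{i,j}/K$. Indeed, a counter is below $2^j$ before its last increment, and each increment is at most one. Moreover, a level $j\ge1$ is reached only after a usage of at least $2^{j-1}$.

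Let $\mathcal G$ be the class of functions $g(\rho,s')=\alpha\rho+u(s')$ with $\alpha\ge0$, $u\ge0$, and $\alpha+\max u\le1$. Define

$$\Delta_w(g)=\sum_{i,j}w_{i,j}|P_{i,j}g-P_ig|,\qquad\Gamma_w(g)=\sum_{i,j}w_{i,j}\operatorname{Var}_i(g),$$

and put

$$\zeta=|S|+1+3K\log(4N/K)+\log(1/\delta).\tag{11}$$

When $K=N$, the ratio $\zeta/K$ is bounded independently of the size of the MDP. This is why the next bound, although uniform over value functions and sampling patterns, costs no logarithm of $N$.

**Lemma 3.** *Fix $\lambda\in(0,1]$. With probability at least $1-\delta$, every admissible $w$ and every $g\in\mathcal G$ satisfy*

$$\Delta_w(g)\le6\lambda\Gamma_w(g)+\frac{12\zeta}{\lambda Kn}.\tag{12}$$

**Proof.** First, fix a finite set $\mathcal B$ of blocks and a sign $\xi_{i,j}\in\{-1,1\}$ for each of them. Define

$$X(g)=\sum_{(i,j)\in\mathcal B}\xi_{i,j}2^jn(P_{i,j}g-P_ig),\qquad\Sigma(g)=\sum_{(i,j)\in\mathcal B}2^jn\operatorname{Var}_i(g).$$

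Then $X(g)$ is a sum of independent centered terms in $[-1,1]$, with variance $\Sigma(g)$. Let

$$Y=\sup\{X(g):g\in\mathcal G,\ \Sigma(g)\le\zeta/\lambda^2\}.$$

By continuity, this supremum may be taken over a countable dense subset.

The map $X$ is linear on a space of dimension $|S|+1$, and it vanishes almost surely on the null space of the quadratic form $\Sigma$. Choose a $\Sigma$-orthonormal basis $g_1,\dots,g_d$ of a complement of that null space. The Cauchy–Schwarz inequality gives

$$EY\le\frac{\sqrt\zeta}{\lambda}E\Big(\sum_{k\le d}X(g_k)^2\Big)^{1/2}\le\frac{\sqrt{\zeta d}}\lambda\le\frac\zeta\lambda.$$

Theorem 1 with $t=5\zeta/\lambda$ shows that $Y\le6\zeta/\lambda$ with probability at least $1-e^{-\zeta}$.

If $\Sigma(g)>\zeta/\lambda^2$, we may multiply $g$ by $\sqrt{\zeta/(\lambda^2\Sigma(g))}$ without leaving $\mathcal G$. This gives $X(g)\le6\sqrt{\zeta\Sigma(g)}\le6\lambda\Sigma(g)$. Thus, with probability at least $1-e^{-\zeta}$,

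$$X(g)\le6\lambda\Sigma(g)+6\zeta/\lambda\qquad\text{for all }g\in\mathcal G.\tag{13}$$

Next, define the size of $\mathcal B$ as $\sum_{(i,j)\in\mathcal B}2^j$. With $q=K/(2N)\le1/2$, the number of signed sets of size at most $3K$ is at most

$$q^{-3K}\prod_{i,j}\big(1+2q^{2^j}\big)\le q^{-3K}e^{4Nq}\le(4N/K)^{3K}.$$

By (11), inequality (13) holds for all these signed sets with probability at least $1-\delta$. On this event, fix $g$ and put

$$a_{i,j}=2^jn\big(|P_{i,j}g-P_ig|-6\lambda\operatorname{Var}_i(g)\big).$$

Choosing the signs to match the deviations gives $\sum_{\mathcal B}a_{i,j}\le6\zeta/\lambda$ for every $\mathcal B$ of size at most $3K$.

Finally, let $w$ be admissible and put $\theta_{i,j}=Kw_{i,j}/2^{j+1}$. The vector $\theta$, indexed by the blocks with $2^j\le2K$, lies in the polytope

$$0\le\theta_{i,j}\le1,\qquad\sum2^j\theta_{i,j}\le K/2.$$

The linear function $\sum\theta_{i,j}a_{i,j}$ attains its maximum over this polytope at a vertex, which has at most one fractional coordinate. Round that coordinate up if its coefficient is positive, and down otherwise. This does not decrease the function, and it produces a set of size at most $K/2+2K$. Therefore,

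$$\frac{Kn}2\big(\Delta_w(g)-6\lambda\Gamma_w(g)\big)=\sum\theta_{i,j}a_{i,j}\le\frac{6\zeta}\lambda,$$

which is (12). □

**Lemma 4.** *Suppose that $n\ge4000H\zeta/(K\eta^2)$. With probability at least $1-\delta$, the output of OGA satisfies*

$$|\nu U-\nu v^{\bar\pi}|\le\eta$$

*simultaneously for all initial distributions $\nu$.*

**Proof.** Work on the event of Lemma 3 with $\lambda=\eta/108$, and put $r=12\zeta/(\lambda Kn)$. This event does not depend on $\nu$.

Let $w_{i,j}=c_{i,j}/K$ and $\bar x(i)=\sum_jw_{i,j}$. Let $v=v^{\bar\pi}$ be the value of $\bar\pi$ in the true model. The Bellman equation for $\bar\pi$ and Jensen's inequality give

$$\sum_i\bar x(i)v(s_i)=\sum_i\bar x(i)P_iy_v,\qquad\sum_i\bar x(i)v(s_i)^2\le\sum_i\bar x(i)(P_iy_v)^2.\tag{14}$$

Apply (4), with this same $v$, in each of the $K$ empirical models. Averaging and using (14) yields

$$|\nu U-\nu v|=H\Big|\sum_{i,j}w_{i,j}(P_{i,j}y_v-P_iy_v)\Big|\le H\Delta_w(y_v).\tag{15}$$

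To apply (12), we must bound $\Gamma_w(y_v)$. Let $h(\omega)=\gamma v(s')$. Both $y_v$ and $h^2$ belong to $\mathcal G$, and $0\le y_v-h\le1/H$. Apply (3) with $u=v^2$ in each empirical model. Averaging and using (14) again gives

$$\sum_{i,j}w_{i,j}P_{i,j}h^2\le\sum_i\bar x(i)v(s_i)^2\le\sum_i\bar x(i)(P_ih)^2+\frac2H.$$

Squaring is $2$-Lipschitz on $[0,1]$, so $\Gamma_w(h^2)\le4\Gamma_w(h)$. Hence (12) implies

$$\Gamma_w(h)\le\frac2H+\Delta_w(h^2)\le\frac2H+24\lambda\Gamma_w(h)+r.$$

Since $24\lambda\le1/2$, we obtain $\Gamma_w(h)\le4/H+2r$. Thus

$$\Gamma_w(y_v)\le2\Gamma_w(h)+\frac1{2H^2}\le\frac9H+4r.$$

A second application of (12) gives

$$H\Delta_w(y_v)\le54\lambda+\frac32Hr=\frac\eta2+\frac{1944H\zeta}{\eta Kn}\le\eta.$$

Together with (15), this proves the lemma. □

Combining the two parts gives the main result.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $\gamma\in[1/2,1)$, $0<\epsilon\le H$, and $0<\delta\le1/2$. For every finite MDP with rewards in $[0,1]$ and every set $S_0$ of $m$ initial states, guarantee (1) can be achieved with at most*

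$$C\,\frac{|S||A|H^3}{\epsilon^2}\log\frac m\delta$$

*simulator calls. For $m=1$, a single run of OGA with $K=N$ suffices. For $m=|S|$, all the policies $\pi_s$ can be taken to be the same stationary randomized policy.*

**Proof.** Put

$$\eta=\frac\epsilon{8H},\qquad R=\lfloor\log_2m\rfloor+1,\qquad K=\lceil N/R\rceil,\qquad n=\big\lceil C_1H\eta^{-2}\log(m/\delta)\big\rceil.$$

With $\delta/5$ in place of $\delta$ in (11),

$$\zeta/K\le2R+3\log(4R)+\log(5/\delta)=O(\log(m/\delta)).$$

For a sufficiently large universal $C_1$, Lemma 4 therefore applies with failure probability $\delta/5$. Corollary 1(a) applies to each state of $S_0$ with failure probability $\delta/(5m)$. By (7), outside an event of probability $2\delta/5$, every run of OGA on these blocks satisfies

$$U(s)\ge v^*(s)-\eta\quad(s\in S_0),\qquad\nu U\le\nu v^{\bar\pi}+\eta.\tag{16}$$

*One initial state.* Take $\nu$ concentrated at the given state $s$. Then

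$$v^*(s)-\eta\le U(s)\le v^{\bar\pi}(s)+\eta.$$

Thus $HU(s)$ and $\bar\pi$ satisfy (1). By (2), at most $3Nn$ calls are made.

*Several initial states.* Initially, call all states of $S_0$ unresolved. Repeat the following steps while unresolved states remain, at most $R$ times.

1. Run OGA with $\nu$ uniform on the unresolved states. Restart the levels and counters, but reuse any block that has already been drawn.
2. For each unresolved $s$, compute a Monte Carlo estimate $\tilde v(s)$ of $v^{\bar\pi}(s)$ from fresh simulations.
3. If $U(s)-\tilde v(s)\le4\eta$, mark $s$ as resolved and return $HU(s)$ and $\bar\pi$ for it.

Suppose that (16) holds and that all Monte Carlo errors are at most $\eta$. A state resolved in step 3 satisfies

$$v^*(s)-\eta\le U(s)\le v^{\bar\pi}(s)+5\eta,$$

so both of its normalized errors are at most $6\eta$.

On the unresolved states, the function $U-v^{\bar\pi}+\eta$ is nonnegative and has mean at most $2\eta$. At least half of these states therefore have $U-v^{\bar\pi}\le3\eta$ and pass the test. Hence all states are resolved within $R$ runs, using at most $2m$ Monte Carlo estimates. Since $R\le N$, the runs use at most $Nn+2RKn\le5Nn$ calls.

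For each estimate, average $k=\lceil\eta^{-2}\log(20m/\delta)\rceil$ rollouts. A rollout follows $\bar\pi$, stops after each call with probability $1-\gamma$, and returns the last reward. This reward lies in $[0,1]$ and has mean $v^{\bar\pi}(s)$. By Hoeffding's inequality, the first $2m$ estimates are all accurate except with probability $\delta/5$.

We abort if more than $2m$ estimates or more than $\lceil4mkH\rceil$ rollout calls are needed. By the Chernoff bound, the probability that this many calls contain fewer than $2mk$ stops is at most $e^{-mk/2}\le\delta/5$. The total failure probability is thus at most $4\delta/5$, and the cost is as claimed.

*One policy for all states.* Let $m=|S|$. If $|A|\le|S|$, then $\log N\le2\log|S|$, and Corollary 1(b) already proves the claim.

Otherwise, run the preceding procedure. Form an MDP with at most $R$ actions per state, whose $l$-th action draws an original action from the $l$-th policy found. One call to this MDP costs one original call. Its normalized optimal value is at least $v^*-6\eta$ everywhere.

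Apply Corollary 1(b) to this MDP, with fresh samples and failure probability $\delta/5$. The result is a stationary randomized policy of the original MDP with normalized value at least $v^*-8\eta$ everywhere. Since $R\le|S|<|A|$, the additional cost is

$$O\big(|S|RH\eta^{-2}\log(|S|R/\delta)\big)=O\big(NH\eta^{-2}\log(|S|/\delta)\big).\qquad\square$$

The theorem also applies to the finite-horizon problems considered in [1–3].

**Corollary 2.** *Consider an undiscounted MDP with horizon $H\ge2$ and rewards in $[0,1]$, whose dynamics may depend on the stage. For $0<\epsilon\le H$ and $0<\delta\le1/2$, guarantee (1) can be achieved with stage-dependent randomized policies using $O(|S||A|H^4\epsilon^{-2}\log(m/\delta))$ calls.*

**Proof.** Append the stage $t=0,\dots,H-1$ to the state, and add an absorbing terminal state with zero reward. Set $\gamma=1-1/H$ and multiply the rewards of stage $t$ by $\gamma^{H-t}$. The discounted return from stage zero is $\gamma^H$ times the original total reward, and $\gamma^H\ge1/4$. Apply Theorem 2 with accuracy $\epsilon/4$. □

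## 4. Lower Bounds

We now show that Theorem 2 is optimal and quantify the loss from fixing the allocation in advance. The construction combines self-loops of the kind used in [5] with the bandit alternatives of [11].

**Theorem 3.** *Let $|S|,|A|\ge2$, $\gamma\in[1/2,1)$, $0<\epsilon\le H/320$, $0<\delta\le1/4$, and $1\le m\le|S|\le m|A|^H$. Suppose that an algorithm achieves either the value guarantee or the policy guarantee in (1) on every MDP of this size. Then its worst-case expected number of calls is at least*

$$cNH^3\epsilon^{-2}\log(m/\delta),$$

*where $c>0$ is universal. If the number of calls at each pair is fixed in advance, the same bound holds with $\log(N/\delta)$ in place of $\log(m/\delta)$.*

Some upper bound on $|S|$ is necessary here, because sparse sampling [4] estimates the value of one state at a cost independent of $|S|$.

### 4.1. The Test Problems

Put

$$M=\min\{m,|S|-1\},\qquad b=\lfloor(|S|-1)/M\rfloor,\qquad\ell=\max\{1,\lfloor b/3\rfloor\}.$$

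Then $M\ge m/2$ and $M\ell\ge|S|/20$.

Build $M$ disjoint trees with roots in $S_0$. Each has $\ell$ leaves, all at depth $d=\lceil\log_{|A|}\ell\rceil$, and has $\lceil\ell/|A|^k\rceil$ nodes at height $k$. Such a tree has one node if $\ell=1$, and at most $2\ell+d\le3\ell\le b$ nodes otherwise. Actions at internal nodes select a child deterministically and give zero reward. All remaining states are absorbing with zero reward, and there is at least one of them. Since $\ell\le|A|^H$, we have $d\le H+1$ and $\gamma^d\ge1/8$.

Call a leaf–action pair an *arm*. An arm with parameter $p$ gives reward one. It stays at its leaf with probability $p$, and otherwise moves to a fixed absorbing state. Let

$$\eta=\epsilon/H,\qquad\alpha=80\eta/H\le1/(4H).$$

Each tree has one designated arm with parameter $\gamma+\alpha$. Its other $B=\ell|A|-1$ arms are *candidates*, and $MB\ge N/40$. The tree is *null* if all its candidates have parameter $\gamma$. Otherwise, exactly one candidate is raised to $\gamma+2\alpha$.

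A policy with mean staying probability $p$ at a leaf has normalized value $\phi(p)=(1-\gamma)/(1-\gamma p)$ there. For $p\ge\gamma$,

$$\gamma^d\phi'(p)\ge\frac18\cdot\frac{\gamma H}{(1+\gamma)^2}\ge\frac H{36}.$$

The normalized optimal values of null and non-null trees therefore differ by at least $H\alpha/36>2\eta$.

For a policy started at the root, define the weight of an arm as the probability that it is the first arm used. The normalized loss of the policy is at least $H\alpha/36$ times the total weight of the suboptimal arms. Hence an $\epsilon$-optimal policy gives the best arm weight greater than $1/2$.

It follows that either guarantee in (1) identifies all the null trees, with error probability at most $\delta$.

Finally, put $\kappa=16\alpha^2H=102400\,\epsilon^2/H^3$. The Bernoulli laws with parameters $\gamma$ and $\gamma+2\alpha$ have $\chi^2$-divergence at most $\kappa$ in either direction. The same bound therefore holds for their Kullback–Leibler divergence.

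### 4.2. Proof of Theorem 3

Let $T$ be the worst-case expected number of calls, which we may assume finite. Suppose first that $\delta\le e^{-40}$.

Choose the trees independently. Each is null with probability $1/2$, and otherwise has a uniformly chosen raised candidate. For candidate $a$ in tree $k$, let $L_{k,a}$ be the likelihood ratio of its observations under $\gamma+2\alpha$ against $\gamma$. Put $\Lambda_k=B^{-1}\sum_aL_{k,a}$.

The likelihood factors over the arms, even under adaptive sampling. Given the observations and the internal randomness of the algorithm, the trees are thus independent. Tree $k$ is non-null with posterior probability $q_k=\Lambda_k/(1+\Lambda_k)$.

Conditionally on tree $k$ being null, $E\Lambda_k\le1$. Moreover,

$$\log(1/q_k)\le\log(1+\Lambda_k)-\frac1B\sum_a\log L_{k,a}.$$

Jensen's inequality and Wald's identity give

$$E\sum_{k\text{ null}}\log(1/q_k)\le M\mu,\qquad\text{where }\mu=1+\frac{\kappa T}{MB}.$$

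Consider the event that all decisions are correct, at least $M/2$ trees are null, and the sum above is at most $8M\mu$. Its probability is at least $1/2-1/8-\delta\ge1/4$. On this event, the arithmetic–geometric mean inequality shows that the trees declared null satisfy

$$\sum_kq_k\ge(M/2)e^{-16\mu}.$$

The posterior probability of an error is at least $1-\prod_k(1-q_k)$, where the product is over the trees declared null. Taking expectations gives

$$\delta\ge\frac14\Big(1-\exp\big(-(M/2)e^{-16\mu}\big)\Big).$$

Thus $16\mu\ge\log(M/(16\delta))$. Since $M\ge m/2$ and $\delta\le e^{-40}$, we obtain

$$T\ge\frac{MB}{32\kappa}\log\frac m\delta.$$

This is the first claim for small $\delta$. For $e^{-40}<\delta\le1/4$, a universal number of repetitions with a majority vote for each tree reduces the error probability to $e^{-40}$. The claim then follows with a smaller constant.

Now suppose that the numbers of calls are fixed in advance. At least $MB/2$ candidates receive at most $2T/(MB)$ calls each. Compare the model in which all trees are null with the mixture that raises one of these candidates uniformly at random.

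Under the first model, the likelihood ratios of the candidates are independent and have mean one. The $\chi^2$-divergence of the mixture from this model is therefore at most

$$\frac2{MB}\exp\Big(\frac{2\kappa T}{MB}\Big).$$

Distinguishing the two with error probability at most $1/4$ requires total variation distance at least $1/2$, and hence $\chi^2$-divergence at least one. Consequently,

$$T\ge\frac{MB}{2\kappa}\log\frac{MB}2.$$

Combining this with the first claim and $MB\ge N/40$ proves the second claim. □

## 5. Discussion

In the range of Theorem 3, the logarithm in the sample complexity depends only on the confidence level and on the number of initial states for which a guarantee is requested. Corollary 1(b) shows that equal allocation is optimal, up to a constant, among allocations fixed in advance. Adaptive sampling improves on it by a factor of order

$$\frac{\log(|S||A|/\delta)}{\log(m/\delta)},$$

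and uniform exploration followed by greedy sampling achieves this entire gain. Since its simulation cost is linear in $|A|$ and polynomial in the horizon, OGA also supplies the large-action counterpart requested in [3].

The results have several limitations. The constants in the proofs are large, and we have not evaluated OGA numerically. We count simulator calls only, and the algorithm also solves $O(N)$ empirical MDPs. Its policies are randomized, and for $1<m<|S|$ they may depend on the initial state.

Corollary 2 does not share samples between stages, and we do not claim that its power of $H$ is optimal when the dynamics are the same at every stage. The exact sample complexity in that setting remains to be determined, as does the gain from adaptive sampling under the average-reward criterion.

## Appendix A. Proof of Lemma 1

Separating time zero from the later times in the definition of $x$ gives, for every $u:S\to\mathbb R$,

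$$\sum_ix(i)u(s_i)=(1-\gamma)\nu u+\gamma\sum_ix(i)P_i[u(s')].\tag{A1}$$

For $u\ge0$, this implies (3).

Since $\nu v^\pi=\sum_ix(i)P_i\rho$, equation (A1) with $u=v$ gives

$$\sum_ix(i)P_iy_v=(1-\gamma)\nu v^\pi+\sum_ix(i)v(s_i)-(1-\gamma)\nu v,$$

which is (4).

For (5), convexity gives $(1-y_v)^2\le(1-\gamma)+\gamma(1-v(s'))^2$. Applying (3) with $u=(1-v)^2$, we obtain

$$\sum_ix(i)\operatorname{Var}_i(y_v)\le\frac1H+\sum_ix(i)\Big[(1-v(s_i))^2-(1-P_iy_v)^2\Big].$$

The inequality $a^2-b^2\le2(a-b)_+$ for $a,b\in[0,1]$ now yields (5). □
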